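# On a Dimension-Free Criterion for the Stability of the Slotted-Aloha Protocol with Independent Arrivals, with Applications to an Infinite Number of Queues

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the stability region of buffered slotted Aloha up to an absolute constant factor, for any finite number $J$ of queues and any fixed attempt probabilities, when the arrivals are independent and Bernoulli, Poisson or geometric. Let $\rho^*$ be the largest factor by which some group of saturated queues, alone on the channel, overloads all of its members. Transience for $\rho^*>1$ is standard. We prove positive recurrence for $\rho^*\le 2^{-25}$, whereas the linear condition of Kompalli and Mazumdar can require $\rho^*=O(1/J)$. The result extends to infinitely many queues with summable rates and attempt probabilities bounded away from zero. For a common attempt probability $p$, a non-increasing sequence of Poisson rates can be scaled down to a stable one if and only if it is $O((1-p)^k)$. Finally, we show by example that changing only the batch sizes of independent sources can move the stability threshold by a factor of order $J$, which is the largest possible order.

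## 1 Introduction

In buffered slotted Aloha, queue $k$ receives packets at rate $\lambda_k$ and, when non-empty, transmits with a fixed probability $p_k$. A transmission succeeds if it is the only one in its slot. Tsybakov and Mikhailov [2] found the stability region for two queues. For more queues the region depends on the arrival distributions, and no general formula is known.

Rao and Ephremides [3] obtained inner bounds from dominant systems, in which empty queues send dummy packets. Szpankowski [4] characterized stability recursively, through stationary probabilities that are in general unknown; see also [8]. Luo and Ephremides [5] derived inner and outer bounds after ranking the queues by $\lambda_k(1-p_k)/p_k$. Anantharam [6] found the union of the regions over all attempt probabilities for a particular correlated input. Bordenave, McDonald and Proutière [7] proved that a mean field approximation is asymptotically exact for finitely many classes of users with attempt probabilities of order $1/J$. Further explicit bounds appear in [9].

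Our starting point is the condition of Kompalli and Mazumdar [1], obtained from an extension of Rosberg's criterion [10]. Put

$$t_k=\frac{\lambda_k}{p_k\prod_{i<k}(1-p_i)} .$$

With the labels reversed, Proposition 3.1 of [1] states that the system is stable, for any i.i.d. batch arrivals with these means, if for some labelling of the queues

$$t_j+\sum_{k>j}p_kt_k<1\qquad\text{for } 1\le j\le J. \tag{1}$$

On the other hand, in the rank order of [5] the system is unstable as soon as one $t_k$ exceeds one. Thus the sufficient condition bounds a sum, and the necessary condition bounds a maximum. They can differ by a factor of order $\sum_kp_k$, which may be of order $J$. We ask which of the two has the right order of magnitude.

For independent Bernoulli, Poisson or geometric arrivals the answer is the maximum: $\max_kt_k\le2^{-25}$ implies stability. To our knowledge, no earlier explicit condition has been shown to lie within a bounded factor of the true region for all $J$ and all attempt probabilities. Our constant is very small, so the gain over (1) is in the order of magnitude for large systems. The criterion also gives the exact decay of Poisson rates that infinitely many queues with a common attempt probability can support. This should be compared with the instability theorems for infinite populations [11, 12], in which every packet arrives at a new station.

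The proof must use more than the mean rates. With sufficiently large batches, independent sources can be unstable when every $t_k$ equals $4/J$.

Section 2 proves the criterion. Section 3 applies it to finite and infinite systems and treats large batches. Section 4 concludes.

## 2 A Dimension-Free Criterion for Positive Recurrence

Consider $J<\infty$ queues with $0<p_k<1$, and write $\bar p_k=1-p_k$. For the purposes of an induction, we let the channel be available in each slot only with probability $Z_0\in(0,1]$. The usual protocol has $Z_0=1$. The queue lengths obey

$$Q_k^{n+1}=Q_k^n-D_k^n+\Lambda_k^n,\qquad D_k^n=Y_0^nY_k^n\,\mathbb I\{Q_k^n>0\}\prod_{i\ne k}\bigl(1-Y_i^n\,\mathbb I\{Q_i^n>0\}\bigr), \tag{2}$$

where $Y_0^n$ and $Y_k^n$ are Bernoulli variables with means $Z_0$ and $p_k$, and $\Lambda_k^n$ counts arrivals.

**Assumption 2.1** *All the variables $Y_0^n,Y_k^n,\Lambda_k^n$ are independent, and their laws do not depend on $n$. Moreover $\lambda_k=\mathsf E\Lambda_k\in(0,\infty)$ and $\Pr(\Lambda_k=0)>0$.*

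**Assumption 2.2** *There is an integer $M\ge1$ such that $\mathsf E(\Lambda_k-M)^+\le\lambda_k^2$ for every $k$.*

Under Assumption 2.1 the chain $\{Q^n\}$ is irreducible and aperiodic. Assumption 2.2 holds with $M=1$ for Bernoulli, Poisson and geometric arrivals. It also holds whenever the batches have size at most $M$.

For the given labelling, define

$$Z_k=Z_0\prod_{i\le k}\bar p_i,\qquad \rho=\max_k\frac{\lambda_k}{p_kZ_{k-1}},\qquad L=\frac{Z_0}{Z_{J-1}}\ge1 .$$

We call $\rho$ the *load* and $L$ the *depth*. Let $S=S(Q)$ be the set of non-empty queues.

**Theorem 2.1** *Suppose that Assumptions 2.1 and 2.2 hold and that*

$$M\rho\le2^{-25}\bigl(1+L^{-1/16}\bigr). \tag{3}$$

*Then $\{Q^n\}$ is positive recurrent, and its stationary law satisfies $\mathsf E\sum_{k\in S}p_k\le1/2$.*

We argue by induction on the number of queues, the case of no queues being vacuous. For the rest of this section we fix a system satisfying the hypotheses, and we assume the theorem for all systems with fewer queues and any value of $Z_0$. Note that $M\rho\le2^{-24}$. The term $L^{-1/16}$ will allow a much shallower subsystem to carry a slightly larger load.

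### 2.1 Stochastic Monotonicity and Blocks of Queues

For fixed inputs, recursion (2) preserves the componentwise order. This remains true when some queues are *saturated*, that is, held at $+\infty$. If queue $k$ is non-empty in the smaller of two ordered states, a success of $k$ in the larger state implies one in the smaller. Put

$$z=Z_0\prod_{i\in S}\bar p_i,\qquad r_k=\frac{p_k}{\bar p_k}\,z\,\mathbb I\{k\in S\}.$$

Then $r_k=r_k(Q)$ is the probability of a departure from queue $k$. We will often use $\prod\bar p_i\ge1-\sum p_i$.

The first lemma combines Loynes's construction [13] with the saturation argument of [4].

**Lemma 2.1** *The chain $\{Q^n\}$ is positive recurrent.*

*Proof:* Start the system empty at time $-m$. As $m\to\infty$, the state at time $n$ increases to a limit $\hat Q^n\in(\mathbb Z_+\cup\{\infty\})^J$. The limit is stationary and satisfies (2). Each event $\{\hat Q^0_k=\infty\}$ is shift invariant, so it has probability zero or one. A system started empty cannot deliver more packets than it receives, so bounded convergence gives $\mathsf Er_k(\hat Q^0)\le\lambda_k$.

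Suppose that $\hat Q^0_k=\infty$ almost surely, and compare with the system in which queues $1,\dots,k$ are saturated. There, queues $k+1,\dots,J$ form a system with availability $Z_k$, load at most $\rho$ and depth at most $L$. The induction hypothesis applies to it. By monotonicity,

$$\mathsf Er_k(\hat Q^0)\ge p_kZ_{k-1}/2>\lambda_k,$$

a contradiction. Hence $\hat Q^0$ is finite, and its law is a stationary distribution. ∎

We now cut the queues into consecutive *blocks* $B_0,B_1,\dots$ A block that begins with queue $i$ ends with the first $k$ such that $Z_k\le Z_{i-1}/2$, or with $J$ if there is no such $k$. If $B_u$ begins with $i$, put $\zeta_u=Z_{i-1}$. Write $u(k)$ for the block containing $k$. Since $p_kZ_{k-1}=Z_{k-1}-Z_k$, we have

$$\zeta_{u+1}\le\frac{\zeta_u}2,\qquad \frac{\zeta_{u(k)}}2<Z_{k-1}\le\zeta_{u(k)},\qquad \sum_{k\in B_u}p_k\le2,\qquad \sum_{i\ge k}\lambda_i\le\rho Z_{k-1}. \tag{4}$$

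In particular, the total arrival rate of $B_u$ is at most $\rho\zeta_u$.

Set $\omega=2^{1/8}$. Then $\omega/(\omega-1)<13$ and $\sum_{u\ge0}(\omega/2)^u<3$, so $\sum_u\omega^u\zeta_u<3$. Define the following functions of the state:

$$y_u=\sum_{k\in S\cap B_u}p_k,\qquad P_u=\frac z{\zeta_u}\sum_{\substack{i,k\in S\cap B_u\\ i\ne k}}p_ip_k,\qquad T_u=\sum_{k\in B_u}p_k\min\Bigl(1,\frac{r_k}{\zeta_u}\Bigr),$$

$$F=\sum_u\omega^uy_u,\qquad G=\sum_u\omega^u(P_u+T_u).$$

Our aim is to bound $\mathsf EF$. We first bound $F$ by $G$ in every state. We then show that $\mathsf EG$ is a small multiple of $1+\mathsf EF$.

**Lemma 2.2** *In every state, $F\le2^{14}G+1/4$.*

*Proof:* Put $\theta_u=z/\zeta_u$. Since $r_k\ge p_kz$ for $k\in S$,

$$P_u+T_u\ge\sum_{k\in S\cap B_u}p_k\bigl[\theta_u(y_u-p_k)+\min(1,\theta_up_k)\bigr]\ge y_u\min(1,\theta_uy_u). \tag{5}$$

Distinguishing whether $\theta_uy_u\ge1/64$, we obtain

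$$y_u\le64(P_u+T_u)+\frac1{64\,\theta_u}. \tag{6}$$

If $\sum_{k\in S}p_k<1/2$, then $z\ge\zeta_0/2$ and $1/\theta_u\le2^{1-u}$. Summing (6) gives $F\le64G+6/64$.

Otherwise, let $m$ be the largest index with $\sum_{i\in S,\,i\ge m}p_i\ge1/2$, and let $\ell=u(m)$. Then $m\in S$, $z\ge Z_m/2$ and $r_m\ge p_mZ_{m-1}/2$. For $u>\ell$ we have $Z_m\ge\zeta_{\ell+1}$, and hence $1/\theta_u\le2^{\ell+2-u}$. By (6),

$$\sum_{u>\ell}\omega^uy_u\le64G+\omega^\ell/8. \tag{7}$$

We claim that $\omega^\ell\le512G$. If $\sum_{u>\ell}y_u\ge1/4$, this follows from (7). If not, then $y_\ell\ge1/4$, and there are two cases.

- If $p_m\ge1/2$, then $r_m\ge\zeta_\ell/8$, so $T_\ell\ge1/16$.
- If $p_m<1/2$, then $\theta_\ell\ge1/8$, so (5) gives $P_\ell+T_\ell\ge1/128$.

This proves the claim. Finally, $\sum_{u\le\ell}\omega^uy_u\le26\,\omega^\ell$ by (4). Adding (7) gives $F\le64G+27\cdot512\,G\le2^{14}G$. ∎

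**Lemma 2.3** *In the stationary regime, $\sum_u\omega^u\mathsf EP_u\le2\rho\,\mathsf EF+3\rho^2$.*

*Proof:* Fix $i\ne k$ and consider $\phi=\min(Q_i/p_i,\,Q_k/p_k)$. Suppose both queues are non-empty, and that the minimum is attained at $i$, say. A departure from $i$ lowers $\phi$ by $1/p_i$ and has probability at least $p_iz$. So departures lower $\phi$ on average by at least $z\,\mathbb I\{i,k\in S\}$.

The arrivals of the slot raise $\phi$ by at most

$$\frac{\Lambda_i}{p_i}\,\mathbb I\{Q_k>0\}+\frac{\Lambda_k}{p_k}\,\mathbb I\{Q_i+\Lambda_i>0\}.$$

The increment of $\phi$ is integrable. Truncating $\phi$ and using dominated convergence shows that its stationary mean is zero. By independence,

$$p_ip_k\,\mathsf E\bigl[z\,\mathbb I\{i,k\in S\}\bigr]\le\lambda_ip_k\Pr(k\in S)+\lambda_kp_i\Pr(i\in S)+\lambda_i\lambda_k .$$

Summing over ordered pairs in $B_u$ gives $\mathsf EP_u\le2\rho\,\mathsf Ey_u+\rho^2\zeta_u$. Multiply by $\omega^u$ and sum over $u$. ∎

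### 2.2 Dominant System for a Tagged Packet

It remains to bound $T_u$. The danger is that one packet at a queue of high index slows down the lower queues, which then fill up one after another and keep it from leaving. We show that such a cascade is unlikely to travel far.

Fix $k$ and write $u=u(k)$. The order of service does not affect queue lengths, so we serve queue $k$ as a stack, last in first out. In slot $n$ we *charge* the amount $\min(\zeta_u,r_k(Q^n))$ to the packet on top of this stack.

Let $\Gamma(q,j)$ be the expected total future charge of the $j$th packet from the top, starting from state $q$. The top packet leaves with conditional probability $r_k(Q^n)$, and it leaves at most once. Therefore

$$\Gamma(q,j)\le1. \tag{8}$$

**Lemma 2.4** *Let $1\le j\le\min(M,q_k)$ and $H\ge1+\sum_{i\in S(q)\setminus\{k\}}\omega^{u(i)}p_i$. Then*

$$p_k\Gamma(q,j)\le M\min\bigl(1,\,16H^2\omega^{-2u}\bigr).$$

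*Proof:* Put $\epsilon=H\omega^{-u}$. By (8), we may assume that $\epsilon<1/4$ and $p_k>\epsilon^2$. As $\epsilon\ge\omega^{-u}$, the depth satisfies

$$L\ge2^u\ge\epsilon^{-8}>p_k^{-4}. \tag{9}$$

Let $d$ be the largest integer with $\omega^d\le\epsilon^{-1/2}$, and put $b=u-d\ge0$. Let $\mathcal E=\{i\in S(q):u(i)\ge b\}$. This set contains $k$ and is fixed throughout the proof. We have

$$\sum_{i\in\mathcal E\setminus\{k\}}p_i\le H\omega^{-b}\le\epsilon^{1/2}\le\min\bigl(1/2,\,p_k^{1/4}\bigr). \tag{10}$$

Say that a state *has base $a$* if every queue outside $\mathcal E$ in the blocks $B_a,B_{a+1},\dots$ is empty. Let $g_a$ be the supremum of $p_k\Gamma(q',j')$ over states $q'$ with base $a$ and positions $1\le j'\le\min(M,q'_k)$. We will prove

$$g_a\le8M\,2^{(a-u)/2},\qquad b\le a\le u. \tag{11}$$

This suffices, because $q$ has base $b$ and $2^{-d/2}=\omega^{-4d}\le\sqrt2\,\epsilon^2$.

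We prove (11) by downward induction on $a$. The case $a=u$ follows from (8). Let $a<u$, start from a state with base $a$, and tag one of the top $M$ packets of queue $k$. Put

$$\gamma=\begin{cases}p_k^2&\text{if }p_k\le2^{-16},\\ 1&\text{otherwise.}\end{cases}$$

Call queue $i$ *far* if $Z_{i-1}\le\gamma\zeta_a$. The far queues form a final segment of the labels and lie in blocks of index at least $a$. If $k$ is not far, then $p_k^2<Z_{k-1}/\zeta_a\le2^{a-u}$, and (11) follows from (8). So assume that $k$ is far.

Let $\sigma$ be the number of slots up to and including the first one in which the tagged packet leaves or some far queue has an arrival.

*Step 1: the dominant system.* Let $W$ be the set of queues in blocks of index at least $a$ that are neither far nor in $\mathcal E$. Saturate all queues in $B_0,\dots,B_{a-1}$ and in $\mathcal E$, delete the far queues outside $\mathcal E$, and start $W$ empty. Driven by the same inputs, this system dominates the original one at the beginning of each of the first $\sigma$ slots. Hence $\sigma\le\sigma'$, where $\sigma'$ is the number of slots that queue $k$ needs for $M$ successes in the dominant system.

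In the dominant system, the queues of $W$ evolve as in (2), with availability

$$\zeta_a\prod_{i\in\mathcal E,\ u(i)\ge a}\bar p_i .$$

We check that the induction hypothesis applies to them. If $W\ne\emptyset$, then $\gamma=p_k^2$ and $s=p_k^{1/8}\le1/4$. Replacing $Z_{i-1}$ by its analogue in this subsystem multiplies it by $\prod_{l\in\mathcal E,\,l>i}\bar p_l$. By (10), this factor is at least $1-2s^2$. So the load of $W$ is at most $\rho/(1-2s^2)$. No queue of $W$ is far, so its depth $L'$ is at most $p_k^{-2}$. Using (9) and $s\le1/4$,

$$\frac{1+L^{-1/16}}{1-2s^2}\le\frac{1+s^2}{1-2s^2}\le1+s\le1+(L')^{-1/16}.$$

Thus $W$ satisfies (3), and it has fewer than $J$ queues. It is therefore positive recurrent, and in its stationary regime it is silent with probability at least $1/2$. Together with (10), this shows that the stationary success rate $\mu$ of queue $k$ in the dominant system satisfies

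$$\mu\ge p_k\zeta_a/4 .$$

This bound also holds when $W$ is empty.

*Step 2: the mean of $\sigma$.* We use the argument behind Kac's return time formula. Take a two-sided stationary version of the dominant system. For $n\ge0$, let $A_n$ be the event that $k$ succeeds in slot $-n-1$ and has fewer than $M$ successes in slots $-n,\dots,-1$. At most $M$ of these events can occur together.

Starting $W$ empty can only add successes of $k$. The Markov property therefore gives $\Pr(A_n)\ge\mu\Pr(\sigma'>n)$. Summing over $n$ yields

$$\mathsf E\sigma\le\mathsf E\sigma'\le\frac M\mu\le\frac{4M}{p_k\zeta_a}. \tag{12}$$

*Step 3: restarting from a higher base.* The charge during the first $\sigma$ slots is at most $\zeta_u\sigma$. Suppose the tagged packet is still present afterwards. Let $i$ be the largest far queue with an arrival in the last of these slots. The new state has base $u(i)+1>a$.

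If $u(i)<u$, then queue $k$ has had no arrival, so the tagged packet is still among the top $M$, and (11) applies at the new base. If $u(i)\ge u$, we use (8). In both cases, $p_k$ times the expected remaining charge is at most $8M\,2^{(u(i)+1-u)/2}$.

By Wald's identity, queue $i$ has an arrival in the first $\sigma$ slots with probability at most $\lambda_i\mathsf E\sigma$. By (4), the far queues of $B_{a+n}$ have total rate at most $\rho\zeta_a\min(\gamma,2^{-n})$. Also,

$$\sum_{n\ge0}2^{n/2}\min(\gamma,2^{-n})\le\frac{2\sqrt\gamma}{1-2^{-1/2}}<7\sqrt\gamma .$$

Combining these bounds with (12), we obtain

$$g_a\le4M\,2^{a-u}+8M\,2^{(a-u)/2}\cdot\frac{28\sqrt2\,M\rho\sqrt\gamma}{p_k}.$$

Since $\sqrt\gamma/p_k\le2^{16}$ and $M\rho\le2^{-24}$, the last fraction is less than $1/2$. This proves (11). ∎

**Lemma 2.5** *In the stationary regime, $\sum_u\omega^u\mathsf ET_u\le104M\rho\,(1+\mathsf EF+3\rho)+3\rho^2$.*

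*Proof:* Let $Q$ have the stationary law, and let $\Lambda$ be the arrivals of the current slot. Put

$$H^*=1+\sum_i\omega^{u(i)}p_i\,\mathbb I\{Q_i+\Lambda_i>0\},$$

so that $\mathsf EH^*\le1+\mathsf EF+3\rho$.

Fix $k\in B_u$. In a cycle between two visits to the empty state, every charge goes to a packet that arrived during that cycle. By the cycle formula and the Markov property, $\mathsf E\min(\zeta_u,r_k)$ equals the expected total charge of the packets that join queue $k$ in one stationary slot.

To the top $M$ packets of that batch, or to all of them if there are fewer, apply Lemma 2.4 with $H$ equal to $H^*$ less its $k$th term. This $H$ is independent of $\Lambda_k$ and is at most $H^*$. To the other $(\Lambda_k-M)^+$ packets, apply (8) and Assumption 2.2. We get

$$p_k\,\mathsf E\min(\zeta_u,r_k)\le\lambda_kM\,\mathsf E\min\bigl(1,(4H^*)^2\omega^{-2u}\bigr)+\lambda_k^2 .$$

Summing over $k\in B_u$ and dividing by $\zeta_u$ gives

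$$\mathsf ET_u\le M\rho\,\mathsf E\min\bigl(1,(4H^*)^2\omega^{-2u}\bigr)+\rho^2\zeta_u .$$

For $x\ge1$, splitting the sum at $\omega^u=x$ shows that $\sum_u\omega^u\min(1,x^2\omega^{-2u})\le26x$. The lemma follows on taking $x=4H^*$. ∎

### 2.3 Proof of Theorem 2.1

*Proof:* Positive recurrence is Lemma 2.1. Lemmas 2.3 and 2.5, with $\rho\le2^{-24}$, give $\mathsf EG\le2^7M\rho\,(1+\mathsf EF)$. By Lemma 2.2,

$$\mathsf EF\le\frac14+2^{21}M\rho\,(1+\mathsf EF)\le\frac14+\frac{1+\mathsf EF}8 .$$

The function $F$ is bounded because $J$ is finite, so $\mathsf EF\le3/7$. Since $\sum_{k\in S}p_k\le F$, the induction is complete. ∎

**Remarks:** Dummy transmissions go back to [3], and comparing a queue with a system in which all the queues on one side of it are saturated is the basis of [1]. Here the dominant system is rebuilt after each far arrival. Dummy traffic from $\mathcal E$ raises the load of the subsystem $W$. This would defeat a plain induction on $J$, and the dependence on depth in (3) absorbs it.

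## 3 Stability Analysis of the Slotted-Aloha Protocol

From now on $Z_0=1$. For a finite non-empty set $A$ of queues and $k\in A$, the throughput of $k$ when the queues of $A$ are saturated and alone is $p_k\prod_{i\in A\setminus\{k\}}\bar p_i$. Define

$$\rho^*=\sup_A\ \min_{k\in A}\ \frac{\lambda_k}{p_k\prod_{i\in A\setminus\{k\}}\bar p_i}.$$

Label the queues in *rank order*, meaning that $x_k=\lambda_k\bar p_k/p_k$ is non-increasing [5]. The ratio above equals $x_k/\prod_{i\in A}\bar p_i$. It is smallest at $k=\max A$, and for a given maximum $k$ it is largest when $A=\{1,\dots,k\}$. Hence

$$\rho^*=\sup_kt_k .$$

So $\rho^*$ is the load of Section 2 in rank order, and it is computed by one sort.

### 3.1 Finite Number of Queues

**Proposition 3.1** *Let $J<\infty$, and let Assumptions 2.1 and 2.2 hold. The chain is positive recurrent if $\rho^*\le2^{-25}/M$, and it is transient if $\rho^*>1$.*

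*Proof:* The first statement is Theorem 2.1 in rank order. The second is standard. Choose $A$ for which all the ratios exceed one. While no queue of $A$ is empty, each $Q_k$ with $k\in A$ is bounded below by a random walk with increments

$$\Lambda_k^n-Y_k^n\prod_{i\in A\setminus\{k\}}(1-Y_i^n).$$

These walks have positive drift. From a large enough initial state, with positive probability none of them ever reaches zero. ∎

For example, take $p_k=1/2$ and Poisson arrivals with $\lambda_k=t2^{-k}$, so that $\rho^*=t$. For any labelling $\eta$, the first inequality in (1) has left side at least $\frac t2\sum_k2^{k-\eta(k)}\ge tJ/2$. So the union over labellings in [1] certifies stability only when $t<2/J$. Proposition 3.1 certifies it for $t\le2^{-25}$ and every $J$.

### 3.2 Infinite Number of Queues

Now let the queues be indexed by all $k\ge1$, and suppose that $\sum_k\lambda_k<\infty$ and $\inf_kp_k>0$. Under Assumption 2.1, recursion (2) defines an irreducible chain on the countable set of finitely supported vectors. A rank order exists because $x_k\to0$. We pass to the limit through monotone truncations, a method used for other infinite networks in [14].

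**Proposition 3.2** *Let $J=\infty$, $\sum_k\lambda_k<\infty$ and $\inf_kp_k>0$, and let Assumptions 2.1 and 2.2 hold. The chain is positive recurrent if $\rho^*\le2^{-25}/M$, and it is transient if $\rho^*>1$.*

*Proof:* Transience is proved as before. For positive recurrence, keep only the first $N$ queues, and let $\hat Q^{(N)}$ be the stationary process constructed in Lemma 2.1, padded with zeros. With common inputs, these processes increase in $N$ to a stationary limit $\hat Q$.

Theorem 2.1 and monotone convergence give $\mathsf E\sum_{k\in S(\hat Q^n)}p_k\le1/2$. As $\inf p_k>0$, the set $S(\hat Q^n)$ is almost surely finite. It therefore equals $S(\hat Q^{(N),n})$ for all large $N$. Consequently $\hat Q$ satisfies (2), and $\mathsf Er_k(\hat Q^0)\le\lambda_k$.

The event $\{\hat Q^0_k=\infty\}$ has probability zero or one. If it had probability one, then $\mathsf Er_k(\hat Q^0)\ge p_k/2>\lambda_k$, a contradiction. So $\hat Q^0$ lies in the state space, and its law is a stationary distribution. ∎

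**Corollary 3.1** *Let infinitely many queues use the same attempt probability $p\in(0,1)$. Let their arrivals be independent and Poisson with rates $t\alpha_k$, where $\alpha_1\ge\alpha_2\ge\cdots>0$ is summable. If*

$$\sup_k\alpha_k(1-p)^{-k}<\infty,$$

*the system is positive recurrent for all sufficiently small $t>0$. Otherwise it is transient for every $t>0$.*

*Proof:* Here $\rho^*=t\sup_k\alpha_k/\bigl(p(1-p)^{k-1}\bigr)$. Apply Proposition 3.2 with $M=1$. ∎

Letting $J\to\infty$ in (1) would require $\sum_k\alpha_k(1-p)^{-k}<\infty$. That excludes the critical sequence $\alpha_k=(1-p)^k$, which the corollary shows to be stable after scaling.

### 3.3 Remarks on Instability under Large Batches

By (1), the condition $\rho^*<1/J$ gives stability for all batch distributions. Without control of the batch sizes, this order cannot be improved, even for independent sources.

**Proposition 3.3** *For every $J\ge5$ there are attempt probabilities and bounded batch distributions satisfying Assumption 2.1 for which $\rho^*=4/J$ and the chain is not positive recurrent.*

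*Proof:* Put $t=4/J$ and $p_1=1/2$. Recursively set $\lambda_k=tp_kZ_{k-1}$, choosing $p_k\in[1/2,1)$ so that $\bar p_k<\lambda_i$ for all $i<k$. Then $x_k=tZ_k$ is decreasing, and $\rho^*=t$. Let $\Lambda_k$ equal $M_k$ with probability $\lambda_k/M_k$, and zero otherwise. The integers $M_k$ are chosen below.

For $i<k$, the function

$$\theta\mapsto(p_k+\bar p_k/\theta)\,\mathsf E\theta^{\Lambda_i}$$

equals one at $\theta=1$ and has derivative $\lambda_i-\bar p_k>0$ there. So it equals $1-\delta_{ik}<1$ at some $\theta\in(0,1)$. The number $\delta_{ik}$ depends on $M_i$ but not on $M_k$. Choose $M_1=1$, and then successively $M_k\ge4J/\min_{i<k}\delta_{ik}$.

Suppose that a stationary law exists. When $Q_k>0$, we have $r_i\le\bar p_k$. Hence the function $\psi=\theta^{Q_i}\mathbb I\{Q_k>0\}$ satisfies

$$\mathsf E\bigl[\psi(Q^{n+1})\mid Q^n\bigr]\le(1-\delta_{ik})\,\psi(Q^n)+\lambda_k/M_k .$$

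Taking stationary expectations gives $\Pr(Q_i=0,\,Q_k>0)\le\lambda_k/(4J)$ for all $i<k$.

Let $\pi_k$ be the stationary probability that $k$ is the transmitting queue of largest index. Split the departures from $k$ according to whether all lower queues are non-empty. This gives

$$\lambda_k=\mathsf Er_k\le Z_{k-1}\pi_k+\lambda_k/4 .$$

Thus $\pi_k\ge\frac34tp_k\ge3/(2J)$ for every $k$, which contradicts $\sum_k\pi_k\le1$. ∎

**Remarks:**

1. Along the ray of rate vectors in Proposition 3.3, Bernoulli arrivals are stable up to $\rho^*=2^{-25}$. Changing only the batch sizes therefore moves the threshold by a factor of at least $2^{-27}J$. For any batch laws the threshold lies between $\rho^*=1/J$ and $\rho^*=1$, so the factor never exceeds $J$. The near insensitivity observed numerically in [7] does not extend to arbitrary attempt probabilities and batch laws.

2. Any sufficient condition that uses only $\lambda$ and $p$, and is valid for all batch laws, must lose a factor of order $J$ on some Bernoulli system. In Theorem 2.1, the batch sizes enter only through Lemmas 2.4 and 2.5.

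## 4 Conclusion

For independent Bernoulli, Poisson or geometric arrivals, a finite slotted-Aloha system is stable unless some group of queues is within a constant factor of overloading itself. The constant depends neither on the number of queues nor on the attempt probabilities. This identifies $(1-p)^k$ as the critical decay of Poisson rates for infinitely many queues with a common attempt probability $p$. With unrestricted batch sizes, the worst-case loss of order $J$ in the linear condition of [1] cannot be avoided. We have not tried to optimize the constant $2^{-25}$, and its best value remains open.
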